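# Dynamic Kernel Density Estimation against Adaptive Updates, with Exponent 1/14

Claude

*Autonomous unpublished manuscript*

## Abstract

A kernel density estimation (KDE) data structure stores $n$ points of $\mathbb R^d$ and approximates their average kernel value at a query point, to relative error $\epsilon$ whenever that average is at least $\mu$. Liang, Song, Xu, Yin and Zhuo gave a dynamic structure that tolerates adaptive queries. For the Gaussian kernel, its update and query times grow as $\mu^{-1/4}$, and its analysis requires the updates to be independent of earlier answers.

We allow the adversary to choose both updates and queries adaptively, and we lower both times to amortized $\mu^{-1/14-\delta}$, for $\mu\ge 1/n$ and any fixed $\delta>0$. This is also below the exponent $0.173$ of Charikar, Kapralov, Nouri and Siminelakis for static data and non-adaptive queries. The main ingredient is a reduction, valid for every kernel, from fully adaptive KDE to non-adaptive range reporting.

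## 1 Introduction

For a kernel $f:\mathbb R^d\times\mathbb R^d\to[0,1]$ and a dataset $X=\{x_1,\dots,x_n\}$, the kernel density at $q$ is
$$f(X,q):=\frac1n\sum_{i=1}^n f(x_i,q).$$
Fast estimators in high dimensions keep random samples of $X$, and use hashing to retrieve the sampled points near $q$ [CKNS20]. Liang, Song, Xu, Yin and Zhuo [LSX+22] made this approach dynamic. They handled adaptive queries by a union bound over a net of query points.

That union bound treats the dataset as fixed. In particle methods and iterative optimization, however, points move in response to estimated densities. Sampling is fragile under such feedback: an adversary can find out which points affect the answers and remove exactly those points (see the sample-and-delete attack in [CGNS26]).

This paper gives a data structure that withstands adaptive updates and has smaller exponents.

**Notations.** We write $[n]=\{1,\dots,n\}$ and $t_+=\max\{t,0\}$, and $\|\cdot\|$ is the Euclidean norm. Sets of points may contain repetitions. The notation $\widetilde O$ hides powers of $\log(n/(\epsilon\mu\xi))$, where $\xi$ is a failure parameter. We use the real RAM with uniform and Gaussian random variables. Evaluating $f$ takes time $O(d)$.

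### 1.1 Related Work

**Efficient Kernel Density Estimation.** For the Gaussian kernel, Charikar and Siminelakis [CS17] obtained query exponent $1/2$ in $1/\mu$. Charikar, Kapralov, Nouri and Siminelakis [CKNS20] obtained $1/4$ by data-independent hashing. By data-dependent hashing they obtained $0.173$, and $0.1$ for the exponential kernel.

A later manuscript [Ano25], whose figures we quote from memory, reports static tradeoffs: exponent about $0.1865$ in linear space, and about $0.05$ in space $\mu^{-4.15}$. The dynamic structures of [LSX+22, LMS25] build on the scheme with exponent $1/4$.

**Adaptive Data Structure.** Adaptive KDE queries are also treated in [CSW+23]. The general method of [HKM+20] protects against $T$ adaptive steps at the price of about $\sqrt T$ copies. We avoid this factor, using the following earlier ideas.

- Checking a public guess against a protected estimate underlies private multiplicative weights [HR10] and adaptive data analysis [DFH+15]. It is also the basis of the estimator–corrector–learner framework of [GLW+26].
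- Charging privacy loss only to the elements that take part in a positive test is due to [KMS21]. See also [CL23, CSS25].
- Our count of resampling steps is in the spirit of Moser and Tardos [MT10].
- Answers that do not depend on the hash functions keep those functions hidden. This is a known principle, used for near neighbors in [AHKO26].

### 1.2 Problem Formulation

**Definition 1.1** (Fully Adaptive Dynamic KDE). Let $\epsilon,\mu\in(0,1/2)$, and let $\mathcal U\subset\mathbb R^d$ be a finite set of at least two possible queries. The operations are:

- $\textsf{Initialize}(X)$: store $n$ points of $\mathbb R^d$.
- $\textsf{Update}(z\in\mathbb R^d,i\in[n])$: set $x_i\leftarrow z$.
- $\textsf{Query}(q\in\mathcal U)$: return $\widetilde d$ with $|\widetilde d-f(X,q)|\le\epsilon\max\{f(X,q),\mu\}$.

A computationally unbounded adversary chooses each operation after seeing all earlier answers. It does not see the memory or the running times.

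For queries with $b$-bit coordinates, $\log|\mathcal U|=O(db)$. For an $\mathcal L$-Lipschitz kernel and queries in the unit ball, which is the setting of [LSX+22], rounding queries to a grid gives $\log|\mathcal U|=O(d\log(2+d\mathcal L/(\epsilon\mu)))$.

**Definition 1.2.** A kernel has *at most Gaussian decay* if $f(z,q)=\exp(-\phi(\|z-q\|^2))$, where $\phi$ is continuous and nondecreasing, $\phi(0)=0$, and $\phi(s)/s$ is nonincreasing. The distances at which $f$ equals a given power of two are assumed known.

Scale mixtures of Gaussians have concave $\phi$. The class therefore contains the Gaussian, exponential, Matérn and rational quadratic kernels.

### 1.3 Our Result

**Theorem 1.3** (Main result). Fix $\delta>0$. Let $f$ have at most Gaussian decay, and let $\xi\in(0,1/2)$. Put $\rho=1/14$ if $\mu\ge1/n$, and $\rho=3-2\sqrt2<0.172$ otherwise. For some
$$\mathcal T=\widetilde O\big(\epsilon^{-2}\,d\log|\mathcal U|\cdot\mu^{-\rho-\delta}\big),$$
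there is a data structure for Definition 1.1 that uses space $O(n\mathcal T)$ and supports:

- $\textsf{Initialize}$ in expected time $O(n\mathcal T)$;
- $\textsf{Update}$ in expected amortized time $O(\mathcal T)$;
- $\textsf{Query}$ in expected amortized time $O(\mathcal T)$.

Precisely, against every adversary, initialization and the first $T$ operations take expected time $O((n+T)\mathcal T)$. All their answers are correct with probability at least $1-(1+T/n)\xi$.

The table lists exponents of $1/\mu$ for the Gaussian kernel, omitting arbitrarily small terms.

| | Update | Query | Adaptive queries | Adaptive updates |
|---|---|---|---|---|
| [CKNS20] | static | $0.173$ | no | – |
| [LSX+22] | $1/4$ | $1/4$ | yes | no |
| Theorem 1.3, any $\mu$ | $0.172$ | $0.172$ | yes | yes |
| Theorem 1.3, $\mu\ge1/n$ | $1/14$ | $1/14$ | yes | yes |

The robust version of [LSX+22] pays the factor $\log|\mathcal U|$ too. Unlike the bounds there, ours are amortized. Our space bound improves on the bound of their main theorem, but exceeds that of the static structure of [CKNS20].

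Theorem 1.3 follows from Lemma 4.1 and the next reduction, which needs no geometric assumption.

**Theorem 1.4** (Reduction). If a kernel has $Q$-reporters (Definition 2.3), then the conclusions of Theorem 1.3 hold with $\mathcal T=\widetilde O(\epsilon^{-2}d\log|\mathcal U|\cdot Q)$.

### 1.4 Technical Overview

**Density Constraint.** Following [CKNS20], we split the density into weight levels. An upper bound on the density implies that the relevant ball holds at most $M$ points, so a sampling rate near $1/M$ suffices. We can then spend $M$ times more on each sampled point, which buys faster searches. In return, we can afford to resample a ball only once per $M$ operations.

**Ledger.** Answers come from a sample of the insertion and deletion *events*. Removing a sampled point does not damage this sample. When it becomes inaccurate on a ball, we resample that ball. The adversary may use one resampling to spoil other balls, but we prove that this at most doubles the number of resamplings.

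**Audit.** A second, secret sample detects inaccuracy through a noisy test. After a positive test, all secret coins in the ball are tossed again. Each current coin has therefore taken part only in negative tests, which reveal very little about it.

**Sweeps.** Stale ledger entries can slow a search without affecting its answer. Occasional resampling of larger balls erases each entry at a rate proportional to the work it causes.

**Filter Tree.** Balls are reported using spherical filters [BDGL16, Chr17] and recursive clustering [AR15, ALRW17]. The geometry changes along a search path, and [CKNS20] tracks this with a linear program. We describe each step by a single number and apply Jensen's inequality.

**Roadmap.** Section 2 defines levels and reporters. Section 3 states two facts about filter exponents. Section 4 presents the data structure, Section 5 proves its robustness, and Section 6 concludes. The longer proofs are in the appendix.

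## 2 Preliminary

Let $J=\lceil\log_2(1/\mu)\rceil$ and $\ell=C\log(n/(\epsilon\mu\xi))$, where $C$ is a large constant.

**Definition 2.1** (Weight Levels). Let $\operatorname{lev}(z,q)$ be the least $j\in\{0,\dots,J-1\}$ with $f(z,q)>2^{-j-1}$, or $J$ if there is none. For $0\le j\le J$ define
$$\mathcal B_j(q)=\{z:\operatorname{lev}(z,q)\le j\},\qquad g_j(z,q)=2^jf(z,q)\,\mathbf 1[\operatorname{lev}(z,q)=j],$$
$$w_j(z,q)=\min\{1,2^{j-\operatorname{lev}(z,q)}\},\qquad W_j(Y,q)=\sum_{z\in Y}w_j(z,q).$$

We call $\mathcal B_j(q)$ a ball. Note that $g_j\in[0,1]$ and $f=\sum_j2^{-j}g_j$. For $k\ge j$,
$$|Y\cap\mathcal B_k(q)|\le W_k(Y,q)\le2^{k-j}W_j(Y,q).\tag{1}$$

**Lemma 2.2** (Density constraint). If $\Lambda\ge n\max\{f(X,q),\mu\}$, then $W_j(X,q)\le3\cdot2^j\Lambda$.

*Proof.* Sum the inequality $2^{-\operatorname{lev}(z,q)}\le2f(z,q)+\mu$ over $z\in X$. ∎

Next we describe the non-adaptive primitive that the reduction uses. Put $s_j=\max\{1,2^j\mu n\}$, and note that $s_j\le2n$.

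**Definition 2.3** (Reporters). A level-$j$ reporter maintains an initially empty set $Y$ of labelled points under insertions and deletions. Given $q$, it reports $Y\cap\mathcal B_j(q)$, sorted by label. There are two types, with the following *charges*.

| Type | Insertion or deletion | Report |
|---|---|---|
| fast-read | $s_j$ | $1+W_j(Y,q)$ |
| fast-write | $1$ | $s_j+W_j(Y,q)$ |

For $Q\ge1$, a kernel *has $Q$-reporters* if both types exist at every level, with the following guarantees on any sequence of $\operatorname{poly}(n/\mu)$ operations fixed in advance:

- All reports are correct with probability at least $1-e^{-\ell}$.
- The expected total time is $\widetilde O(dQ)$ times the total charge.

**Remark 2.4.** Suppose a hash family makes $z$ collide with $q$ with probability $O(w_j(z,q))$, and with probability at least $1/Q$ when $z\in\mathcal B_j(q)$. Then $O(Q\ell)$ hash tables give both types of reporter, up to the cost of evaluating a hash function. These are the properties that [CKNS20, LSX+22] establish for decreasing radial kernels, with $Q$ equal to their kernel cost up to lower-order factors. So Theorem 1.4 applies to those constructions as well.

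**Fact 2.5** (Freedman [Fre75]). Let $D_i$ be martingale differences with $|D_i|\le1$, and let $V$ be the sum of their conditional variances. Then
$$\Pr\Big[\big|\textstyle\sum_i D_i\big|\ge t,\ V\le v\Big]\le2\exp\big(-t^2/(2v+2t/3)\big).$$

## 3 Technical Claims

Fix an update exponent $u>0$ and a search exponent $v>0$ with $u+v\le2$. Put $\sigma_\pm=\sqrt u\pm\sqrt v$ and $Z_*=|\sigma_-|/\sigma_+$. Call $Z>0$ *admissible* if $Z\ge Z_*$. For admissible $Z$ define
$$A=\tfrac12\Big(\sigma_+\sqrt Z+\frac{\sigma_-}{\sqrt Z}\Big),\qquad B=\tfrac12\Big(\sigma_+\sqrt Z-\frac{\sigma_-}{\sqrt Z}\Big),\qquad K=\frac{Z+1}4\Big(\sigma_+^2+\frac{\sigma_-^2}Z\Big).$$
Then $A,B\ge0$, $K-A^2=v$ and $K-B^2=u$. The numbers $A$ and $B$ will be the filter thresholds for queries and for data, and $K$ will determine the number of filters.

For $y\ge1$ let $\beta(Z,y)=1-2y/(Z+1)$, and let $\alpha=\beta(Z,1)$. Define
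$$H(Z)=K-u-v=A^2+B^2-K,$$
$$h(Z,y)=\sup_{a,b\ge0}\big\{2aA+2bB-a^2-b^2-2ab\,\beta(Z,y)\big\}-K.$$
Here $H$ is the rate at which filters discard points orthogonal to the query. Likewise, $h$ is the rate for points at $\sqrt y$ times the search radius.

**Lemma 3.1** (Convexity). On admissible $Z$, the function $H$ is convex and nondecreasing. For each $y\ge1$, the extended-valued function $h(\cdot,y)$ is convex and nonincreasing.

The next lemma produces the exponents in Theorem 1.3.

**Lemma 3.2** (Exponents). Let $x\in(0,1)$. Suppose that either

1. $\rho=1/14$ and $\{u,v\}=\{x+\rho,\rho\}$, or
2. $\rho=3-2\sqrt2$ and $u=v=\rho$.

Then some admissible $\bar Z$ satisfies $H(\bar Z)=1-x-\rho$ and
$$h(\bar Z,y)\ge\min\{xy,1\}-x-\rho\qquad\text{for all }y\ge1.$$

## 4 Our Data Structures

### 4.1 Reporter Data Structure

All the geometry is contained in the following lemma, proved in Appendix B.

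**Lemma 4.1** (Reporters). Under the hypotheses of Theorem 1.3, the kernel $f$ has $O(\mu^{-\rho-\delta})$-reporters.

The rest of this section describes one *phase*, which consists of an initialization and at most $n$ operations. Every phase starts from the current dataset with fresh randomness.

### 4.2 Initialize Part of Data Structure

Set
$$\eta=\frac{\epsilon}{120(J+1)},\qquad N=\frac{48(\ln|\mathcal U|+\ell^2)}{\eta^2},\qquad \zeta=\frac{\eta}{20\ell}.$$
We store $X$ in a fast-write reporter at every level.

There is a *cell* $(\Lambda,j)$ for each level $j$ and each $\Lambda\in\{n,n/2,n/4,\dots\}$ with $\Lambda\ge\mu n$. Its capacity is $M=3\cdot2^j\Lambda$. If $M\le N$, the cell is *exact* and stores nothing. Otherwise it is *sampled*, has rate $p=N/M$, and maintains two objects.

- **The ledger $\mathcal S$.** A *record* is a point with a sign. Each record is *kept* with probability $p$, by a fresh coin tossed when it is created. The ledger consists of the kept records that have not been erased. It is stored in a fast-read reporter at level $j$ and in fast-write reporters at all levels $k\ge j$. Records that are not kept exist only in the analysis.
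- **The audit sample $\mathcal A$.** Every index $i\in[n]$ has a coin of bias $p$, and $\mathcal A$ contains $x_i$ when this coin is $1$. It is stored in a fast-read reporter at level $j$.

Initially, each sampled cell creates the records $(x_i,+)$ and tosses all $n$ audit coins.

### 4.3 Update Part of Data Structure

**Algorithm 1.** $\textsf{Update}(z,i)$

1. In every sampled cell, create the records $(x_i,-)$ and $(z,+)$.
2. Set $x_i\leftarrow z$ and update the reporters of $X$.
3. In every sampled cell, toss a new audit coin for $i$ and update $\mathcal A$.

### 4.4 Query Part of Data Structure

A *call* to cell $(\Lambda,j)$ at $q$ estimates $G=\sum_ig_j(x_i,q)$. An exact cell reports $X\cap\mathcal B_j(q)$ and returns $G$. A sampled cell runs the following procedure.

**Algorithm 2.** $\textsf{Call}(q)$

1. Using the fast-read reporters, compute
$$E_S=\sum_{(z,\pm)\in\mathcal S}\pm g_j(z,q),\qquad E_A=\sum_{z\in\mathcal A}g_j(z,q).$$
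2. Let $\lambda=\exp(\zeta(|E_S-E_A|-3\eta N))$. Raise an *alarm* with probability $1-e^{-\lambda}$.
3. If there is no alarm, the output is $E_S/p$. Otherwise report $X\cap\mathcal B_j(q)$, output the exact value $G$, and toss new audit coins for all reported points.
4. Draw $\kappa\in\{-1\}\cup\{j,\dots,J\}$ with $\Pr[\kappa\ge k]=2^{j-k}/M$ for $j\le k\le J$.
5. If $\kappa\ge j$, run $\textsf{Refresh}(q,\kappa)$; this is a *sweep*. If $\kappa=-1$ and there was an alarm, run $\textsf{Refresh}(q,j)$; this is a *forced* refresh.

The procedure $\textsf{Refresh}(q,k)$ erases all records in $\mathcal B_k(q)$. It then creates $(x_i,+)$ for every $x_i\in\mathcal B_k(q)$. It finds the kept records and the points with the fast-write reporters of $\mathcal S$ and $X$.

These rules maintain the following invariant.

> **(I)** At each location, the signs of the unerased records, kept or not, sum to the multiplicity of that location in $X$.

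**Algorithm 3.** $\textsf{Query}(q)$

1. Set $\Lambda\leftarrow n$.
2. Call the cells $(\Lambda,j)$ for all $j$, obtaining outputs $\widehat G_j$. Put $\widehat F=\sum_j2^{-j}\widehat G_j$.
3. If $\widehat F\ge3\Lambda/8$ or $\Lambda<2\mu n$, return $\widehat F/n$. Otherwise halve $\Lambda$ and go to step 2.

A call is *valid* if $nf(X,q)\le\Lambda$. In that case $W_j(X,q)\le M$ by Lemma 2.2. A call is *accurate* if its output is within $5\eta M$ of $G$.

**Lemma 4.2.** As long as all earlier calls were accurate, the next call is valid and all answers given so far are correct.

*Proof.* Write $F=nf(X,q)$. Calls with $\Lambda=n$ are valid. Accurate calls give
$$|\widehat F-F|\le15(J+1)\eta\Lambda=\epsilon\Lambda/8.$$
If the algorithm continues, then $F\le3\Lambda/8+\Lambda/8=\Lambda/2$, so the next calls are valid. If it stops, then $F\ge\Lambda/4$ or $\Lambda<2\mu n$. In both cases the error is at most $\epsilon\max\{F,\mu n\}$. ∎

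## 5 Robustness to Adversary

**Starting Point.** We first study the *ideal run* of a phase, in which every report is correct. This run does not depend on the randomness of the reporters.

**The audit sample stays accurate.** The first lemma says that the alarms reveal too little to bias the current audit coins.

**Lemma 5.1.** Fix a sampled cell and $t\in[n]$. With probability at least $1-\operatorname{poly}(n/(\epsilon\mu))e^{-\ell}$, if operation $t$ makes a valid call to this cell, then
$$|E_A-pG|\le\eta N\qquad\text{and}\qquad W_j(\mathcal A,q)\le2N.\tag{2}$$

**From an accurate audit to few refreshes.** Call an alarm *justified* if $|E_S-pG|>\eta N$. The next lemma holds even if the adversary sees the whole ledger.

**Lemma 5.2.** Fix a sampled cell. With probability at least $1-e^{-\ell}$, whenever all its calls so far were valid and all its alarms were justified,
$$\#\text{refreshes}\le2\,(\#\text{sweeps}+n/M).\tag{3}$$

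**From few refreshes to the running time.** Say that a call to a sampled cell is *bad* if one of the following holds:

- condition (2) fails;
- it raises an alarm although $|E_S-E_A|\le2\eta N$;
- it raises no alarm although $|E_S-E_A|\ge4\eta N$;
- condition (3) fails when the call begins.

The *stopped run* is the ideal run, cut off just before the first bad call.

**Lemma 5.3.** With probability at least $1-\xi/4$, the ideal run has no bad call, and all its answers are correct.

*Proof.* Consider a call that is not bad. If it raises an alarm, its output is exact, and the alarm is justified because $|E_S-pG|>2\eta N-\eta N$. Otherwise $|E_S-pG|<5\eta N$. So the call is accurate. By Lemma 4.2, all calls up to and including the first bad one are valid.

Lemmas 5.1 and 5.2 now bound the probability that the first bad call violates (2) or (3). Since $\zeta\eta N\ge\ell$, each of the other two cases has probability at most $e^{-\ell}$ per call. A union bound over $n$ operations and $(J+1)^2$ cells finishes the proof. ∎

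**Lemma 5.4.** The expected total charge of the stopped run is $\widetilde O(nN)$. Its remaining work takes expected time $\widetilde O(dnN)$.

**From the ideal run to the real run.**

*Proof of Theorem 1.4.* Condition on all randomness except that of the reporters. The stopped run then gives each reporter a fixed sequence of operations, so Definition 2.3 applies. With probability at least $1-\xi/4$, all these reports are correct. By Lemma 5.4, executing the stopped run takes expected time at most $n\mathcal T$, for some $\mathcal T=\widetilde O(dQN)$.

The real run agrees with the stopped run until the first wrong report or bad call. By Lemma 5.3, neither occurs with probability at least $1-\xi/2$.

We end a phase after $n$ operations, or as soon as it has used time $8n\mathcal T$. An interrupted operation is repeated in the next phase. This bounds the space by $O(n\mathcal T)$. By Markov's inequality, each phase completes with probability at least $1-\xi/2-1/8>1/2$, whatever happened before it.

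The first $T$ operations therefore start at most $2(1+T/n)$ phases in expectation. Each phase takes time $O(n\mathcal T)$ and gives a wrong answer with conditional probability at most $\xi/2$. Both claims follow. ∎

## 6 Conclusion

Fully adaptive dynamic KDE reduces to non-adaptive range reporting, with the same sample size that a union bound over queries already requires. For kernels with at most Gaussian decay and $\mu\ge1/n$, this gives exponent $1/14$ for both updates and queries. We do not claim that this exponent is optimal. Worst-case time bounds, and robustness to an adversary who can read the memory, remain open.

## References

- [AHKO26] A. Andoni, T. Haris, E. Kelman, K. Onak. Efficient algorithms for adversarially robust approximate nearest neighbor search. arXiv:2601.00272.
- [ALRW17] A. Andoni, T. Laarhoven, I. Razenshteyn, E. Waingarten. Optimal hashing-based time-space trade-offs for approximate near neighbors. SODA 2017.
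- [Ano25] Faster kernel density estimation via hashing based time–space tradeoffs. Manuscript, 2025.
- [AR15] A. Andoni, I. Razenshteyn. Optimal data-dependent hashing for approximate near neighbors. STOC 2015.
- [BDGL16] A. Becker, L. Ducas, N. Gama, T. Laarhoven. New directions in nearest neighbor searching with applications to lattice sieving. SODA 2016.
- [BS80] J. Bentley, J. Saxe. Decomposable searching problems I. J. Algorithms, 1980.
- [CGNS26] E. Cohen, E. Gribelyuk, J. Nelson, U. Stemmer. Adaptively robust resettable streaming. arXiv:2601.21989.
- [Chr17] T. Christiani. A framework for similarity search with space-time tradeoffs using locality-sensitive filtering. SODA 2017.
- [CKNS20] M. Charikar, M. Kapralov, N. Nouri, P. Siminelakis. Kernel density estimation through density constrained near neighbor search. FOCS 2020.
- [CL23] E. Cohen, X. Lyu. The target-charging technique for privacy accounting across interactive computations. arXiv:2302.11044.
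- [CS17] M. Charikar, P. Siminelakis. Hashing-based-estimators for kernel density in high dimensions. FOCS 2017.
- [CSS25] E. Cohen, M. Singhal, U. Stemmer. Breaking the quadratic barrier: robust cardinality sketches for adaptive queries. arXiv:2502.05723.
- [CSW+23] Y. Cherapanamjeri, S. Silwal, D. Woodruff, F. Zhang, Q. Zhang, S. Zhou. Robust algorithms on adaptive inputs from bounded adversaries. arXiv:2304.07413.
- [DFH+15] C. Dwork, V. Feldman, M. Hardt, T. Pitassi, O. Reingold, A. Roth. Preserving statistical validity in adaptive data analysis. STOC 2015.
- [Fre75] D. Freedman. On tail probabilities for martingales. Ann. Probab., 1975.
- [GLW+26] E. Gribelyuk, H. Lin, D. Woodruff, H. Yu, S. Zhou. Adversarial robustness on insertion-deletion streams. arXiv:2602.20854.
- [HKM+20] A. Hassidim, H. Kaplan, Y. Mansour, Y. Matias, U. Stemmer. Adversarially robust streaming algorithms via differential privacy. NeurIPS 2020.
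- [HR10] M. Hardt, G. Rothblum. A multiplicative weights mechanism for privacy-preserving data analysis. FOCS 2010.
- [KMS21] H. Kaplan, Y. Mansour, U. Stemmer. The sparse vector technique, revisited. COLT 2021.
- [LMS25] S. Laenen, P. Macgregor, H. Sun. Dynamic similarity graph construction with kernel density estimation. arXiv:2507.01696.
- [LSX+22] J. Liang, Z. Song, Z. Xu, J. Yin, D. Zhuo. Dynamic maintenance of kernel density estimation data structure: from practice to theory. arXiv, 2022.
- [MT10] R. Moser, G. Tardos. A constructive proof of the general Lovász local lemma. J. ACM, 2010.
- [RR07] A. Rahimi, B. Recht. Random features for large-scale kernel machines. NIPS 2007.

# Appendix

**Roadmap.** Appendix A proves the claims of Section 3. Appendix B constructs the reporters. Appendix C proves the remaining lemmas of Section 5.

## A Technical Claims

### A.1 Proof of Lemma 3.1

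We have $H'(Z)=\frac14(\sigma_+^2-\sigma_-^2/Z^2)$, which is nonnegative and nondecreasing on admissible $Z$.

Write $\beta=\beta(Z,y)$. If $Z+1\le y$, then $\beta\le-1$, and letting $a=b\to\infty$ gives $h=\infty$.

Otherwise $-1<\beta\le\alpha$, and the unconstrained maximizer in the definition of $h$ is $(A-\beta B,\,B-\beta A)/(1-\beta^2)$. Its coordinates are nonnegative, because
$$A-\alpha B=\frac{2\sqrt{uZ}}{Z+1},\qquad B-\alpha A=\frac{2\sqrt{vZ}}{Z+1}.$$
The maximum equals
$$\frac{A^2+B^2-2\beta AB}{1-\beta^2}=\frac{(A+B)^2}{2(1+\beta)}+\frac{(A-B)^2}{2(1-\beta)}=\frac{Z+1}4\Big(\frac{\sigma_+^2Z}{Z+1-y}+\frac{\sigma_-^2}{Zy}\Big).\tag{4}$$
At $y=1$ this is $K$. Subtracting $K$ gives
$$h(Z,y)=\frac{y-1}4\Big[\sigma_+^2\Big(1+\frac y{Z+1-y}\Big)-\frac{\sigma_-^2}y\Big(1+\frac1Z\Big)\Big].$$
Since $\sigma_+^2y\ge\sigma_-^2/y$ and $0<Z+1-y\le Z$, the first derivative in $Z$ is nonpositive and the second is nonnegative. ∎

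### A.2 Proof of Lemma 3.2

Both $H$ and $h$ are symmetric in $u$ and $v$, so assume $u\ge v=\rho$. As $Z$ grows, $B$ increases from $0$ to $\infty$. Choose $\bar Z$ with $B^2=1-x$. Then $H=B^2-\rho=1-x-\rho$. Moreover, $A=1$ in case 1 and $A=B$ in case 2.

**Reduction to one inequality.** Put $\Gamma=x/(1-\alpha)$, so that $\beta=1-xy/\Gamma$. For all $a,b\ge0$,
$$H-h\le(A-a)^2+(B-b)^2+2ab\beta.$$
We must bound $H-h$ by $(1-xy)_+$. This follows from $\Gamma\le\Gamma'$ in either of two situations:

- **(a)** $\Gamma'=1$ and $2AB\le1$. Take $(a,b)=(A,B)$ and use $\beta\le1-xy$.
- **(b)** $\Gamma'=2ab$, where $a,b\ge0$ satisfy $(A-a)^2+(B-b)^2+2ab=1$. Use $2ab\beta\le2ab-xy$.

The quadratic $(B-tA)^2-\rho(1-t^2)=Kt^2-2ABt+B^2-\rho$ has roots $(AB\pm\sqrt{uv})/K$. The definitions give $\alpha K=AB-\sqrt{uv}$, so $\alpha$ is the smaller root. Evaluating the quadratic at $t=1-x/\Gamma'$ shows that $\Gamma\le\Gamma'$ whenever
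$$\big(\Gamma'(B-A)+xA\big)^2\le\rho x(2\Gamma'-x).\tag{5}$$

**Case 1.** Since $A=1$ and $x=1-B^2$, inequality (5) reads
$$14(1-B)(1+B-\Gamma')^2\le(1+B)(2\Gamma'-1+B^2).\tag{6}$$
If $B\le1/2$, use (a). The right side of (6) minus the left side is
$$15B^3-13B^2+B+1=(2B-1)^2(4B+1)+B(1-B-B^2)\ge0.$$

If $B>1/2$, write $B=1/(1+t^2)$ with $t\in(0,1)$. Use (b) with
$$b=\frac12,\qquad a=\Gamma'=\frac12+\frac t{1+t^2}.$$
The identity required in (b) holds because $(a-\frac12)^2=B(1-B)$. After multiplication by $2(1+t^2)^3$, inequality (6) becomes
$$2(2+t^2)(1+2t+2t^3)-7t^2(3-2t+t^2)^2\ge0.$$
With $s=1-t$, the left side equals $2(1-3s)^2+s^2P(s)$, where $P(s)=4+4s-15s^2+10s^3-7s^4$.

- For $s\le2/3$, we have $P(s)=(2-3s)(2+5s)+s^3(10-7s)\ge0$.
- For $s\ge2/3$, we have $2(1-3s)^2\ge4.5s^2$ and $P(s)+4=(1-s)(8+12s-3s^2+7s^3)\ge0$.

So the inequality holds for all $s\in(0,1)$.

**Case 2.** Now (5) reads $x(1-x)\le\rho(2\Gamma'-x)$. If $x\ge1/2$, use (a). The inequality holds because $x(1+\rho-x)\le(1+\rho)^2/4=2\rho$.

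If $x<1/2$, use (b) with $a=b=(\sqrt{1-x}+\sqrt x)/2$. Then $\Gamma'=\frac12+s$, where $s=\sqrt{x(1-x)}$. Since $s\le\frac12\le3\rho$ and $s\le1-x$, we get $s^2\le\rho(1-x+2s)$, as required. ∎

## B Our Data Structures

Fix a constant $\gamma\in(0,1/100)$. Constant factors in this appendix may depend on $\gamma$. In an expression $O(\gamma)$, the implied constant is absolute.

### B.1 Filter tree

**Lemma B.1.** Let $u,v$ be as in Section 3, and let $L\ge1$. Let $Y\subset\mathbb R^{d'}$ be a nonempty finite set in the ball of radius $1/\gamma$ about the origin. In expected time $O(d'|Y|e^{(u+O(\gamma))L})$ one can build a random tree whose leaves hold subsets of $Y$. For each fixed $q$, it has the following properties.

1. A search for $q$ reaches a set of leaves in expected time $O(d'e^{(v+O(\gamma))L})$.
2. Each $z\in Y$ with $\|z-q\|\le1-6\gamma$ lies in a reached leaf with probability $\Omega(1)$.
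3. For each fixed $Y'\subseteq Y$ and admissible $\bar Z$, the expected number of occurrences of points of $Y'$ in reached leaves is
$$O(e^{O(\gamma)L})\Big(|Y|e^{-H(\bar Z)L}+\sum_{z\in Y'}\omega_z\Big).$$
Here $\omega_z=e^{\min\{u,v\}L}$ if $\|z-q\|<1+2\gamma$. Otherwise $\omega_z=e^{-h(\bar Z,y_z)L}$, with $y_z=(\|z-q\|-2\gamma)^2$.

*Proof.* Define the constants
$$K_0=3\gamma^{-3},\quad\theta=\frac\gamma{2K_0},\quad t_0=\frac{\gamma\theta^2}2,\quad c_0=(\gamma t_0)^{-2},\quad k=\Big\lceil\frac{2K_0(c_0+1)}\gamma\Big\rceil.$$
Put $\tau=L/k$ and $m=\lceil e^{2K_0\tau}\rceil$. Then $m^{c_0+1}=O(e^{\gamma L})$.

**Construction.** A node has a set $P$ and a center $o$. The root has set $Y$ and center $0$. Edges are of two kinds, cluster edges and filter edges. A node is a leaf once its path from the root has $k$ filter edges. Empty nodes are omitted.

At an internal node, write $\hat z=(z-o)/\|z-o\|$, choosing any unit vector if $z=o$. Let $R(z)$ be the least positive multiple of $\gamma$ that is at least $\|z-o\|$.

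*Cluster children.* Draw $m$ independent uniform pivots from $P$. A point $z$ with $\|z-o\|>\gamma$ joins the first pivot $c$ with $\langle\hat z,\hat c\rangle\ge\theta^2/2$, if there is one. The points joining $c$ form a child with center $o+t_0\hat c$.

The squared distance of each such point to its center drops by at least $t_0\gamma\theta^2-t_0^2=t_0^2$. Hence every path has at most $c_0$ cluster edges, and all points stay within $1/\gamma$ of their centers.

*Filter children.* Group the remaining points into shells by the value $R=R(z)$. For each shell, and each positive multiple $D$ of $\gamma$ with $|R-D|\le1-4\gamma$, put
$$\Delta=1-(R-D)^2,\qquad Z=\max\Big\{\frac{4RD}\Delta-1,\ Z_*+\gamma\Big\},\qquad \nu=\frac{4RD}{\Delta(Z+1)}\le1.$$
There are $O(1)$ pairs $(R,D)$. Since $\Delta\ge4\gamma$, we have $\gamma\le Z\le2\gamma^{-3}$, and so $K\le Z+2+1/Z\le K_0$.

Let $\psi(z)=(\sqrt\nu\,\hat z,\sqrt{1-\nu})$, a unit vector. Draw $\lceil C_1e^{(K+\gamma)\tau}\rceil$ standard Gaussian vectors $g$, where $C_1\ge1$ is a constant chosen below. Each $g$ defines a child with center $o$, joined by an edge labelled $Z$. This child holds the points of the shell with $\langle g,\psi(z)\rangle\ge B\sqrt{2\tau}$.

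*Search.* The search enters all cluster children. It enters a filter child if $D=R(q)$ and $\langle g,\psi(q)\rangle\ge A\sqrt{2\tau}$.

**One filter step.** For $R=R(z)$ and $D=R(q)$, the distance $\|R\hat z-D\hat q\|$ is within $2\gamma$ of $\|z-q\|$. Also
$$\beta_z:=\langle\psi(z),\psi(q)\rangle=1-\frac2{Z+1}\cdot\frac{\|R\hat z-D\hat q\|^2-(R-D)^2}{1-(R-D)^2}.$$
Therefore:

- If $\|z-q\|\le1-6\gamma$, then $|R-D|\le1-4\gamma$ and $\beta_z\ge\alpha$.
- If $\|z-q\|\ge1+2\gamma$, then $\beta_z\le\beta(Z,y_z)$.

One filter accepts $q$ with probability at most $e^{-A^2\tau}$, and accepts $z$ with probability at most $e^{-B^2\tau}$. For all $a,b\ge0$, the exponential Markov inequality gives
$$\Pr[\text{both are accepted}]\le\exp\big(-\tau(2aA+2bB-a^2-b^2-2ab\beta_z)\big).\tag{7}$$

For a lower bound, recall that a bivariate normal upper-quadrant probability is nondecreasing in the correlation. At correlation $\alpha$, identity (4) shows that the density at the pair of thresholds is at least $e^{-K\tau}/(2\pi)$. The values of $\alpha$ are bounded away from $\pm1$. Integrating over a unit square therefore gives probability at least $e^{-K\tau-O(1+\sqrt\tau)}$.

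We choose $C_1$ so that this is at least $e^{-(K+\gamma)\tau}/C_1$. Then, whenever $\beta_z\ge\alpha$, some filter accepts both points with probability at least $1/2$. Property 2 follows, with probability $2^{-k}$.

**Time.** In expectation, a point lies in $O(e^{(u+\gamma)\tau})$ filter children of a node, and the search enters $O(e^{(v+\gamma)\tau})$ of them. A point lies in at most one cluster child, and the search enters at most $m$.

Building a node takes time $O(d'm|P|)$, and visiting it takes time $O(d'm)$. The depth is constant and $m^{c_0+1}=O(e^{\gamma L})$. This proves the construction time and property 1.

**Tracking one point.** In one filter step, the expected number of entered children containing $z$ is $O(e^{(\min\{u,v\}+\gamma)\tau})$. This accounts for the points with $\|z-q\|<1+2\gamma$.

For any other point, (7) gives the bound $O(e^{(\gamma-h(Z,y_z))\tau})$, which is zero if $h=\infty$. Let $Z_1,\dots,Z_k$ be the labels on the path to a leaf. Conditioning node by node gives
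$$\mathbb E\sum_{\text{reached leaves containing }z}\exp\Big(\tau\sum_{i=1}^kh(Z_i,y_z)\Big)=O(e^{\gamma L}).\tag{8}$$

**Tracking the size.** At a node, call $z$ *exceptional* if it is unclustered, $\|z-o\|>\gamma$, and $\langle\hat z,\hat q\rangle>\theta$. We claim that the expected number of exceptional points is at most $2|P|/(\theta^2m)$.

Suppose that $s$ unit vectors have inner product above $\theta$ with $\hat q$, and pairwise inner products below $\theta^2/2$. The squared norm of their sum lies between $s^2\theta^2$ and $s+s^2\theta^2/2$, so $s\le2/\theta^2$.

Now draw $m+1$ independent uniform points of $P$. At most $2/\theta^2$ of them have correlation above $\theta$ with $\hat q$ and below $\theta^2/2$ with every other draw. By symmetry, the last draw has this property with probability at most $2/(\theta^2m)$. This proves the claim.

By (7) with $(a,b)=(A,B)$, an unclustered point lies in $O(e^{(\gamma-H(Z)+2AB\beta_z)\tau})$ entered children in expectation. There are three cases.

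- If $Z=Z_*+\gamma$, then $2AB=\sigma_+^2(Z^2-Z_*^2)/(2Z)\le4\gamma$. This case includes the shell $R=\gamma$, where $4RD/\Delta\le1$.
- If $Z>Z_*+\gamma$ and $z$ is not exceptional, then $\nu=1$ and $\beta_z\le\theta$. Hence $2AB\beta_z\le2K_0\theta=\gamma$.
- If $z$ is exceptional, then $e^{2AB\beta_z\tau}\le m$. The claim cancels this factor.

Give a node the weight $|P|\exp(\tau\sum_i(H(Z_i)-5\gamma))$, where the sum is over the filter edges above it. We have shown that the expected total weight of its entered children is $O(1)$ times its own weight. Since the depth is constant,
$$\mathbb E\sum_{\text{reached leaves}}|P|\exp\Big(\tau\sum_{i=1}^kH(Z_i)\Big)=O(e^{5\gamma L}|Y|).\tag{9}$$

**Putting it together.** Split the reached leaves according to the mean of $Z_1,\dots,Z_k$, and apply Lemma 3.1 with Jensen's inequality.

If the mean is at least $\bar Z$, then $\tau\sum_iH(Z_i)\ge H(\bar Z)L$, and we use (9). Otherwise $\tau\sum_ih(Z_i,y_z)\ge h(\bar Z,y_z)L$, and we use (8). Adding the bounds proves property 3. ∎

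### B.2 Proof of Lemma 4.1

If $\mathcal B_j(q)$ is the whole space, then $W_j(Y,q)=|Y|$, and a list serves as both types of reporter. Otherwise $j<J$. Put
$$L=(J+1)\ln2,\qquad x=\frac{j+1}{J+1}.$$
Then $e^L\le4/\mu$ and $e^{xL}=2^{j+1}$.

We may assume $x\ge\gamma$. For smaller $x$, use the reporter of the least level $j'$ with $(j'+1)/(J+1)\ge\gamma$, and discard the extra points. This multiplies the charges by at most $2^{j'}\le e^{\gamma L}$.

Let $r^2$ be the least solution of $\phi(r^2)=xL$. Then $\mathcal B_j(q)$ is the open ball of radius $r$ about $q$. For a point $z$ put $y=\|z-q\|^2/r^2$. If $y\ge1$, Definition 1.2 gives $f(z,q)\ge e^{-xyL}$. Since $2^{-\operatorname{lev}}\ge\max\{f,2^{-J}\}$, every $z$ satisfies
$$w_j(z,q)\ge\tfrac12\exp\big((x-\min\{x\max\{y,1\},1\})L\big).\tag{10}$$

**Embedding.** We use random Fourier features [RR07]. Draw $d_0=O(L)$ independent vectors $\varphi_i\sim\mathcal N(0,2\gamma^2r^{-2}I_d)$, and put
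$$\Phi(z)=\frac{1-7\gamma}{\gamma\sqrt{2d_0}}\big(\cos\langle\varphi_i,z\rangle,\ \sin\langle\varphi_i,z\rangle\big)_{i\le d_0}.$$
All images have norm at most $1/\gamma$. By Hoeffding's inequality, for each pair $z,q$, with probability at least $1-e^{-L}$ the number $\|\Phi(z)-\Phi(q)\|^2/(1-7\gamma)^2$ is within $\gamma$ of
$$\gamma^{-2}(1-e^{-\gamma^2y})\in\big[(1-\gamma)\min\{y,1/\gamma\},\ y\big].$$
In that case we say that the pair is *preserved*.

**Static structure.** If $\mu\ge1/n$, take $(u,v)=(x+\rho,\rho)$ for the fast-read type and $(u,v)=(\rho,x+\rho)$ for the fast-write type. In this case $e^{xL}\le2s_j$. If $\mu<1/n$, take $u=v=\rho$ for both types.

Build the tree of Lemma B.1 on $\Phi(Y)$. With $Q=O(e^{(\rho+O(\gamma))L})$, the construction time per point and the time to reach the leaves fit the charges of Definition 2.3. A preserved pair with $y<1$ has embedded distance at most $1-6\gamma$. So each point of the ball is found with probability $\Omega(1)$. We scan the reached leaves and test each point in the original space.

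It remains to bound the scan. Take $\bar Z$ from Lemma 3.2. The first term of property 3 satisfies
$$|Y|e^{-H(\bar Z)L}=e^{\rho L}2^{j-J}|Y|\le e^{\rho L}W_j(Y,q).$$

For the second term, put $y'=\max\{1,(\|\Phi(z)-\Phi(q)\|-2\gamma)_+^2\}$. Lemma 3.2 and $\min\{u,v\}=\rho$ give
$$\omega_z\le e^{(\rho+x-\min\{xy',1\})L}\le e^{\rho L}.$$
For a preserved pair, $y'\ge(1-O(\gamma))\min\{\max\{y,1\},1/\gamma\}$. Since $x\ge\gamma$, inequality (10) then gives $\omega_z\le2e^{(\rho+O(\gamma))L}w_j(z,q)$. The event that the pair is not preserved adds at most $e^{(\rho-1)L}\le e^{\rho L}w_j(z,q)$ to the expectation of $\omega_z$.

So the expected length of the scan is $O(Q\cdot W_j(Y,q))$. We use $O(\ell)$ independent embeddings and trees. Then, with probability at least $1-e^{-\ell}$, no point is missed in the whole sequence of operations.

**Updates.** Insertions use the logarithmic method [BS80]: we keep $O(\ell)$ static blocks and merge them as in a binary counter. A deletion removes the point from its leaves through stored pointers, at a cost covered by their construction. We rebuild everything once half of the stored points have been deleted. The total size of all blocks built is $O(\ell)$ times the number of updates.

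At all times, the construction sizes of the current blocks sum to at most twice the number of live points. We apply property 3 to each block, with $Y'$ equal to its set of live points. This gives the same scan bound in terms of the live set, up to a constant. Taking $\gamma$ to be a sufficiently small multiple of $\delta$ completes the proof. ∎

## C Adversary

Number the operations of a phase $1,\dots,n$, with initialization at time $0$. Each operation calls a given cell at most once.

### C.1 Proof of Lemma 5.1

Draw the audit coins of the cell in advance, one for each pair of a time and an index. Fix all other random tapes of the ideal run, including the adversary's, except the tape for this cell's alarms.

Let $V$ be the sequence of this cell's alarm bits before time $t$. The audit sample affects the rest of the run only through these bits. Hence $V$ determines the dataset, the ledger and the calls to the cell up to time $t$. It also determines which coin $\chi_i$ is current for each index $i$.

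Given the audit coins, the probability of a sequence $V$ is a product over the earlier calls $s$. The factor is $1-e^{-\lambda_s}$ if call $s$ raised an alarm, and $e^{-\lambda_s}$ otherwise.

**One coin.** Let $I_i$ be the set of calls that came after $\chi_i$ became current, came before time $t$, and had $x_i\in\mathcal B_j(q_s)$. None of them raised an alarm, since an alarm would have replaced $\chi_i$.

Flipping $\chi_i$ changes only the values $\lambda_s$ with $s\in I_i$, each by a factor in $[e^{-\zeta},e^\zeta]$. So it changes the logarithm of the probability of $V$ by at most $(e^\zeta-1)\Sigma_i$, where $\Sigma_i=\sum_{s\in I_i}\lambda_s$.

To bound $\Sigma_i$, fix a time $t'$. Consider the product of $e^{\lambda_s}\mathbf 1[\text{no alarm at }s]$ over the calls $t'<s<t$ whose ball contains the point then stored at index $i$. Each factor has conditional mean $1$, so the product has mean $1$. Markov's inequality and a union bound over $t'$ give
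$$\Pr[\Sigma_i>\ell]\le ne^{-\ell}.$$

Let $\pi_i$ be the probability that $\chi_i=1$ given $V$ and all other audit coins. If $\Sigma_i\le\ell$, Bayes' rule and $(e^\zeta-1)\ell\le\eta/10$ give $|\pi_i-p|\le\eta p/5$.

**All coins.** Let $\bar\pi_i=\Pr[\chi_i=1\mid V,\chi_1,\dots,\chi_{i-1}]$. This is a conditional expectation of $\pi_i$, so
$$\mathbb E\big(|\bar\pi_i-p|-\eta p/5\big)_+\le\mathbb E\big(|\pi_i-p|-\eta p/5\big)_+\le ne^{-\ell},$$
where the first step is Jensen's inequality and the second uses the bound on $\Sigma_i$. By Markov's inequality, except with probability $4n^2e^{-\ell}/(\eta p)$, we have $|\bar\pi_i-p|\le\eta p/2$ for all $i$. Here $1/p\le M\le6n/\mu$.

Let $c_1,\dots,c_n\in[0,1]$ be determined by $V$, with $\sum_ic_i\le M$. On the event above, $|\sum_ic_i(\bar\pi_i-p)|\le\eta N/2$. On the same event, the martingale $\sum_ic_i(\chi_i-\bar\pi_i)$ has total conditional variance at most $2N$. By Fact 2.5, except with further probability $2e^{-\eta^2N/20}\le2e^{-\ell}$,
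$$\Big|\sum_ic_i(\chi_i-p)\Big|\le\eta N.$$

Apply this with $c_i=g_j(x_i,q)$ and with $c_i=w_j(x_i,q)$, taking $c_i=0$ if there is no valid call at time $t$. This gives (2). ∎

### C.2 Proof of Lemma 5.2

Call a forced refresh *heavy* if its ball contains more than $3M$ unerased records, kept or not. Call it *light* otherwise.

**Heavy refreshes.** By (I) and validity, the signs in the ball sum to at most $M$. So a heavy refresh erases more than $M$ negative records. Only updates create negative records, one each. Hence there are at most $n/M$ heavy refreshes.

**Light refreshes.** A *schedule* is a list of entries $(t,q,k,s)$ with increasing times $t\in[n]$, where $q\in\mathcal U$, $k$ is a level, and $s\in\{-1,0,1\}$. There are at most $(3n(J+1)|\mathcal U|)^m$ schedules of length $m$.

Fix a schedule; it need not agree with the run. When a record $(z,\pm)$ is created, find the first entry with a strictly later time whose ball $\mathcal B_k(q)$ contains $z$. Give the record the coefficient $c=\pm s\,g_j(z,q)$, or $c=0$ if there is no such entry.

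Let $\iota$ indicate that the record is kept. The coefficient is determined before $\iota$ is drawn. For $|a|\le1$ we have $\mathbb E\,e^{a(\iota-p)}\le e^{pa^2}$. Therefore
$$\Psi=\sum_{\text{records}}\Big(\frac\eta6\,c\,(\iota-p)-\frac{\eta^2}{36}\,p\,c^2\Big)$$
satisfies $\mathbb E\,e^\Psi\le1$, however the records are chosen.

Apply Markov's inequality and a union bound over all schedules. With probability at least $1-e^{-\ell}$, every schedule of every length $m\ge1$ has
$$\Psi\le m(\ln|\mathcal U|+2\ell)\le m\eta^2N/24.\tag{11}$$

Now take the schedule that lists the $m$ refreshes performed so far. Set $s=\operatorname{sign}(E_S-pG)$ at the light refreshes and $s=0$ at the others. The records assigned to an entry are exactly those that the refresh erased.

At a light refresh, (I) and the justified alarm give
$$\sum c\,(\iota-p)=|E_S-pG|>\eta N,\qquad p\sum c^2\le3N.$$
So each light refresh contributes at least $\eta^2N/12$ to $\Psi$, and every other refresh contributes zero. By (11), at most $m/2$ refreshes are light. The rest are sweeps or heavy refreshes, which proves (3). ∎

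### C.3 Proof of Lemma 5.4

All calls in the stopped run are valid. Maintaining the reporters of $X$ has total charge $O(nJ)$. A call to an exact cell has charge $s_j+W_j(X,q)=O(N)$. We show that each sampled cell has expected total charge $O(nNJ)$.

Whether a call is bad is determined before its value $\kappa$ and its new coins are drawn. These draws therefore keep their stated conditional distributions in the stopped run.

**Part 1: number of refreshes.** The expected number of sweeps is at most $n/M$. Condition (3) holds at the start of every executed call. So the expected number of refreshes is at most $4n/M+1$. Every alarm is followed by a refresh, so the same bound holds for alarms.

**Part 2: maintaining the samples.** An alarm or a forced refresh involves at most $\min\{M,n\}$ points of $X$. By Part 1, these events create $O(n)$ records and audit coins in expectation. Initialization and updates create $O(n)$ more.

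By (1), a sweep at level $k$ creates at most $2^{k-j}M$ records. It has probability at most $2^{j-k}/M$ per call. So sweeps create $O(nJ)$ records in expectation.

Each record or coin yields a stored item with probability $p$. Inserting and later removing an item has charge $O(s_j+J)=O(M)$. The expected total is $O(nJ\cdot pM)=O(nNJ)$.

**Part 3: reading the samples.** Reading $\mathcal A$ has charge $O(N)$ per call, by (2).

Let $W$ be the value of $W_j(\mathcal S,q)$ at the start of a call. Reading $\mathcal S$ has charge $1+W$. A kept record at $z$ is erased by a sweep in this call with probability
$$\Pr\big[\kappa\ge\max\{j,\operatorname{lev}(z,q)\}\big]=w_j(z,q)/M.$$
Thus $W/M$ is the conditional expected number of kept records that the call sweeps away. Each record is erased at most once, so
$$\mathbb E\sum_{\text{calls}}W\le M\cdot\mathbb E[\#\text{records ever kept}]=O(nNJ).$$

**Part 4: fast-write reports.** For an alarm or a forced refresh, the reports have charge $O(\min\{M,n\}+W)$. Parts 1 and 3 bound the expected total by $O(nNJ)$.

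For a sweep at level $k$, inequality (1) and $s_k\le2^{k-j}M$ bound the charge by $2^{k-j}(3M+W)$. The expected charge per call is therefore at most $(J+1)(3+W/M)$. By Part 3, this also sums to $O(nNJ)$.

There are at most $(J+1)^2$ cells, so the expected total charge is $\widetilde O(nN)$. The remaining work is $\widetilde O(d)$ for each call, coin and reported point. By (1), the number of reported points is at most the charge. This completes the proof. ∎
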